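# Boosting Fixed-Cost Models into Adaptive Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that learning under an average-case inference budget reduces to learning under a worst-case budget. Suppose some unknown adaptive predictor has loss $\varepsilon$ and average cost $T$, and we have a search procedure that competes with what this predictor can compute within any fixed budget. Our algorithm builds a policy with loss $(1+\delta)\varepsilon$ and average cost $O(T/\delta)$, using $\mathrm{poly}(\log(1/\varepsilon),1/\delta)$ searches. For binary classification, an ordinary agnostic learner can serve as the search. The factor $1/\delta$ is optimal for black-box algorithms. Arranging the search results in a linear cascade instead can lose a factor polynomial in $1/\varepsilon$.

## 1 Introduction

An adaptive predictor spends little computation on most inputs and a great deal on a few. Most tools for finding good models, from empirical risk minimization to neural architecture search, instead work with a fixed cost per input. It is natural to ask whether these tools suffice to obtain the savings of adaptivity, or whether adaptive predictors must be trained end to end.

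Streeter (2018) raised the problem of combining architecture search with adaptivity, and proposed calling the search once for each stage of a greedily built cascade. He proved that the greedy cascade is within a factor of 4 of optimal. His benchmark, however, contains only linear cascades whose models pass an accuracy test on every residual set that the greedy algorithm encounters. It need not contain the cheapest predictor with the desired overall accuracy. General guarantees against adaptive policies were left open.

In this work we give a guarantee against arbitrary adaptive predictors, under a constraint on overall loss. The benchmark may be a cascade, an early-exit network, a policy tree, or any other program. We assume that a search at budget $b$ does as well as simple models obtained by stopping the benchmark after $b$ units of computation. If the benchmark has loss $\varepsilon$ and average cost $T$, we obtain

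$$\text{loss}\le(1+\delta)\varepsilon,\qquad \text{average cost}=O(T/\delta).$$

The hidden constant is absolute. A weak search, which attains only a fraction $\sigma$ of its objective, gives the same loss at cost $O(T/(\sigma\delta))$. The dependence on both $\sigma$ and $\delta$ is optimal.

Two simpler approaches fall short. By Markov's inequality, one search at budget $T/(\delta\varepsilon)$ gives the right loss, but it overpays by a factor $1/\varepsilon$. Alternatively, we could chain models found at increasing budgets. Separate searches may then make their mistakes on different examples, and the mistakes add up. We prove that no choice of searches or ordering repairs this in general.

Our algorithm has two steps:

1. It uses boosting to build a pool of models whose *average* behavior on almost every input resembles a random execution of one adaptive predictor.
2. At prediction time it samples such an execution by racing models against each other. It also samples $O(1/\delta)$ other executions, and restarts if the first outlasts all of them.

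The restart rule is the main new idea. By symmetry it is rarely triggered, so it barely affects the loss. Yet it requires two executions to reach an expensive model before either one pays for it, and this removes the factor $1/\varepsilon$.

The result is a reduction, like other boosting theorems. It does not make the individual searches efficient.

## 2 Fixed-budget generators

Examples $(x,y)$ are drawn from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, which may be uniform on a validation set. Predictions are scored by an arbitrary loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. We fix a default label $y_0$.

An *adaptive predictor* is a function $f:\mathcal X\to\mathcal Y$ together with a cost $\tau(x)>0$ for each input. Its loss is $\mathbb E\,\ell(f(x),y)$ and its average cost is $\mathbb E\,\tau(x)$.

An *abstaining model* is a function $m:\mathcal X\to\mathcal Y\cup\{\bot\}$. It *fires* on $x$ if $m(x)\ne\bot$. We set $\ell(\bot,y)=0$ for notational convenience.

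A *policy* runs abstaining models on $x$, choosing each one from the earlier outputs and its own coins, and finally returns a label. Its cost is the total cost of the models it runs. Its loss and average cost are expectations over the example and the coins.

**Definition 1.** The *pieces* of $f$ at budget $b$ are the following abstaining models.

- For $0\le a<b$, the *slice* $f_{a,b}$ returns $f(x)$ if $a<\tau(x)\le b$, and $\bot$ otherwise.
- The *alarm* $f_{>b}$ returns $y_0$ if $\tau(x)>b$, and $\bot$ otherwise.

Each piece can be computed by running $f$ until it finishes or has spent $b$.

A search is specified by a budget $b$, a reward $v:\mathcal X\to[-2,1]$ for firing, and a weight $w\in[0,1]$ on the loss. Its objective is the *gain*

$$G_{v,w}(m)=\mathbb E\Big[\mathbb I[m(x)\ne\bot]\,\big(v(x)-w\,\ell(m(x),y)\big)\Big].$$

**Definition 2.** Let $\sigma\in(0,1]$. A *generator* $g$ is *$\sigma$-competitive with $f$, with tolerance $\eta$*, if each call $g(b,v,w)$ returns an abstaining model $m$ that costs at most $b$ on every input and satisfies

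$$G_{v,w}(m)\ge\sigma\,G_{v,w}(m^*)-\eta$$

for every piece $m^*$ of $f$ at budget $b$.

Neither the generator nor our algorithm needs to know $f$. For example, maximizing gain over a space of models of cost at most $b$ is 1-competitive with every predictor whose pieces lie in that space. The models returned by different calls need not resemble $f$ or each other. In §3.5 we construct generators from ordinary learners.

## 3 Policy generation algorithm

The algorithm is given a target loss $\varepsilon\in(0,1]$, a target cost $T$, a slack $\delta\in(0,1]$, and $\sigma$. We define

$$\theta=\frac{\delta}{16},\qquad L=\Big\lceil\log_2\frac1{\theta\varepsilon}\Big\rceil,\qquad \kappa=\frac\theta L,\qquad n=\Big\lceil\frac1\theta\Big\rceil .$$

There are $L$ *levels*. Level $j$ has budget $b_j=2^jT$, and we put $b_0=0$.

§3.1 describes training and §3.2 describes prediction. §3.3 proves the guarantee, and §3.4 proves two lower bounds.

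### 3.1 Building a pool

A *pool* contains, for each level $j$, answering models $s_{j,1},\dots,s_{j,N}$ and alarm models $c_{j,1},\dots,c_{j,N}$, each of cost at most $b_j$. Write

$$A_{j,t}(x)=\frac{\mathbb I[s_{j,t}(x)\ne\bot]}{\sigma},\qquad B_{j,t}(x)=\frac{\mathbb I[c_{j,t}(x)\ne\bot]}{\sigma},\qquad B_{0,t}(x)=1 .$$

We summarize the pool by the averages

$$a_j=\frac1N\sum_tA_{j,t},\qquad u_j=\frac1N\sum_tB_{j,t},\qquad e_j=\frac1N\sum_tA_{j,t}\,\ell(s_{j,t}(x),y),$$

and by the two numbers

$$W=\mathbb E\sum_{j=1}^Le_j(x,y),\qquad U=\mathbb E\sum_{j=1}^L2^ju_j(x).$$

These stand in for loss and cost.

An execution of $f$ that outlasts $b_{j-1}$ either finishes by $b_j$ or outlasts $b_j$. We ask the pool to obey this conservation law approximately.

**Definition 3.** An input $x$ is *balanced* if $u_{j-1}(x)\le a_j(x)+u_j(x)+\kappa$ for all $j\in\{1,\dots,L\}$.

Algorithm 1 keeps a weight $p_{j,t}(x)$ for each of these constraints. A large weight encourages the level-$j$ models to fire on $x$, and discourages the level-$(j-1)$ alarm from firing. The parameter $\lambda$ is the price of computation. The remaining constants are

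$$\omega=\frac{\kappa^22^{-L}}{24L},\qquad \gamma=\frac{\kappa\sigma^2}{18},\qquad z=\ln\frac{2L}{\omega\theta\varepsilon},\qquad N=\Big\lceil\frac{4z}{\gamma\kappa}\Big\rceil,\qquad \eta_0=\frac{\sigma\omega\theta\varepsilon}{4L}.$$

> **Algorithm 1: BuildPool$(\lambda;g)$**
>
> **Parameters:** generator $g$. **Input:** price $\lambda\in(0,2]$.
>
> Initialize $Z_{j,0}(x)=-z$ for $j=1,\dots,L$. For $t=1,\dots,N$:
>
> 1. Define $p_{j,t}=\min\{1,\exp(Z_{j,t-1})\}$ for each $j\le L$, and $p_{L+1,t}=0$.
> 2. For each $j$, let $s_{j,t}=g(b_j,\;p_{j,t},\;\omega)$.
> 3. For each $j$, let $c_{j,t}=g(b_j,\;p_{j,t}-p_{j+1,t}-\omega\lambda2^j,\;0)$.
> 4. For each $j$, define $\Delta_{j,t}=B_{j-1,t}-A_{j,t}-B_{j,t}$ and $Z_{j,t}=Z_{j,t-1}+\gamma(\Delta_{j,t}-\kappa/2)$.
>
> **Return** the pool of all $s_{j,t}$ and $c_{j,t}$.

Since $\omega\lambda2^L\le1$, all rewards lie in $[-2,1]$. They can be evaluated on any input by running models returned earlier, so the generator may train on fresh examples.

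To choose the price, we run Algorithm 1 with $\lambda=\theta\varepsilon,2\theta\varepsilon,4\theta\varepsilon,\dots$. For each pool we compute an estimate $\hat U$ with $|\hat U-U|\le1$, and we stop as soon as $\hat U\le5$. If this happens on the first run, we keep that pool. Otherwise we keep the last two pools, and choose between them at prediction time with probabilities that make the mean of $\hat U$ equal to 5.

On a validation set, $U$ can be computed exactly. In general $\sum_j2^ju_j(x)\le2^{L+1}/\sigma$, so by Hoeffding's inequality $O((\sigma\delta\varepsilon)^{-2}\log(2/\nu))$ unlabeled examples give a valid estimate with probability $1-\nu$. Below we assume that the estimates are valid.

### 3.2 The race policy

To decide what happens at a level, we sample that level's models until one fires. This is the Bernoulli race of Dughmi et al. (2017), with a small chance of quitting added.

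> **Algorithm 2: Race$(x,j;P)$**
>
> **Parameters:** pool $P$. **Input:** example $x$, level $j$.
>
> Until a value is returned, draw $t\in\{1,\dots,N\}$ uniformly and perform one of the following, chosen uniformly:
>
> - Run $s_{j,t}$. If it fires, **return** its prediction.
> - Run $c_{j,t}$. If it fires, **return** ADVANCE.
> - With probability $\sigma\kappa$, **return** QUIT.

A *walker* starts at level 1 and runs a race at each level it reaches. On ADVANCE it moves up one level. Otherwise it stops, having answered or quit. A walker that reaches level $L+1$ answers $y_0$.

One walker is accurate but expensive. If it reaches level $j$ with probability $\rho$, its race there can last about $1/\rho$ rounds. It may therefore pay $b_j$ in expectation at every level, however rarely that level is reached.

Algorithm 3 adds $n$ followers, whose predictions are discarded. The expected number of races at the level then becomes $O(n\rho^2)$.

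> **Algorithm 3: RacePolicy$(x;P)$**
>
> **Parameters:** pool $P$. **Input:** example $x$.
>
> Make up to $L$ independent *attempts*. In each, start one *leader* and $n$ *followers* as independent walkers. For $j=1,\dots,L+1$:
>
> 1. If no follower has reached level $j$, the attempt fails.
> 2. If $j=L+1$, **return** $y_0$.
> 3. Every walker that has reached level $j$ runs its race.
> 4. If the leader answered, **return** its prediction. If it quit, the attempt fails.
>
> If all attempts fail, **return** $y_0$.

The *generated policy* runs Algorithm 3 on the pool selected in §3.1.

### 3.3 Theoretical results

Throughout this section, $f$ has loss at most $\varepsilon$ and average cost at most $T$, and $g$ is $\sigma$-competitive with $f$ with tolerance $\eta_0$. We first show that the pool is nearly as good as the pieces of $f$.

**Lemma 1.** *The pool returned by Algorithm 1 satisfies*

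$$W+\lambda U\le(1+\theta)\varepsilon+2\lambda \tag{1}$$

*and*

$$\Pr[x\text{ is not balanced}]\le\kappa2^{-L}/L. \tag{2}$$

*Proof.* For round $t$, define

$$\Lambda_t=\mathbb E\sum_{j=1}^L\Big(p_{j,t}\Delta_{j,t}+\omega A_{j,t}\,\ell(s_{j,t}(x),y)+\omega\lambda2^jB_{j,t}\Big).$$

*Claim 1:* $\Lambda_t\le\omega(\varepsilon+2\lambda)+\omega\theta\varepsilon/2$.

*Proof of claim 1:* Collecting the coefficients of $A_{j,t}$ and $B_{j,t}$ gives

$$\Lambda_t=\mathbb E\,p_{1,t}-\frac1\sigma\sum_{j=1}^L\big(G(s_{j,t})+G(c_{j,t})\big),$$

where each gain is the objective of the call that produced the model. By Definition 2, $\Lambda_t\le\Lambda^*+2L\eta_0/\sigma$, where

$$\Lambda^*=\mathbb E\,p_{1,t}-\sum_{j=1}^L\big(G(f_{b_{j-1},b_j})+G(f_{>b_j})\big)$$

uses the same objectives.

Reversing the rearrangement, $\Lambda^*$ is the expression defining $\Lambda_t$ with $A_{j,t}$ replaced by $\mathbb I[b_{j-1}<\tau\le b_j]$, with $B_{j,t}$ replaced by $\mathbb I[\tau>b_j]$, and with predictions made by $f$. After these replacements every $\Delta_{j,t}$ is zero. The slices fire on disjoint sets, so their expected losses sum to at most $\varepsilon$. Finally, $\sum_j2^j\,\mathbb I[\tau>2^jT]\le2\tau/T$, which has mean at most 2.

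Hence $\Lambda^*\le\omega(\varepsilon+2\lambda)$. The claim follows because $2L\eta_0/\sigma=\omega\theta\varepsilon/2$.

Now let $\phi(s)=e^s$ for $s\le0$ and $\phi(s)=1+s$ for $s\ge0$, so that $p_{j,t}=\phi'(Z_{j,t-1})$.

*Claim 2:* For every $x$ and $j$, we have $\gamma\sum_tp_{j,t}\Delta_{j,t}\ge\phi(Z_{j,N})-e^{-z}$.

*Proof of claim 2:* The function $\ln\phi'$ is 1-Lipschitz. Integrating, for $|h|\le1$ we obtain

$$\phi(s+h)-\phi(s)\le\phi'(s)(e^h-1)\le\phi'(s)(h+h^2).$$

Take $h=\gamma(\Delta_{j,t}-\kappa/2)$. Since $|\Delta_{j,t}|\le2/\sigma$, we have $|h|\le3\gamma/\sigma\le1$ and $h^2\le9\gamma^2/\sigma^2=\gamma\kappa/2$. Thus $h+h^2\le\gamma\Delta_{j,t}$, and

$$\phi(Z_{j,t})-\phi(Z_{j,t-1})\le\gamma\,p_{j,t}\Delta_{j,t}.$$

Summing over $t$ proves the claim.

Average claim 1 over $t$ and apply claim 2. Using $\gamma N\ge1$ and $Le^{-z}=\omega\theta\varepsilon/2$, we get

$$\omega(W+\lambda U)+\frac1{\gamma N}\sum_j\mathbb E\,\phi(Z_{j,N})\le\omega\big((1+\theta)\varepsilon+2\lambda\big)\le6\omega. \tag{3}$$

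Since $\phi\ge0$, this proves (1).

If $x$ is not balanced, then $\frac1N\sum_t\Delta_{j,t}>\kappa$ for some $j$. For this $j$,

$$\phi(Z_{j,N})\ge Z_{j,N}>-z+\gamma N\kappa/2\ge\gamma N\kappa/4 .$$

By (3), such inputs have probability at most $24\omega/\kappa$, which is (2). ∎

The next lemma converts $W$ and $U$ into the loss and cost of an actual policy.

**Lemma 2.** *For any pool satisfying (2), Algorithm 3 has*

$$\text{loss}\le\frac{W+\theta\varepsilon U}{1-2\theta}+2\theta\varepsilon,\qquad \text{average cost}\le(26+14U)\frac{nT}\sigma .$$

*Proof.* Fix $(x,y)$. Let $d_j=a_j+u_j+\kappa$ and $u=\sum_{j=1}^L2^ju_j$.

One round of a level-$j$ race answers, advances or quits with probabilities $\sigma a_j/3$, $\sigma u_j/3$ and $\sigma\kappa/3$, respectively. The race therefore advances with probability $u_j/d_j$ and quits with probability $\kappa/d_j$. Its expected loss, counted as zero if it does not answer, is $e_j/d_j$. Its expected cost is at most $3b_j/(\sigma d_j)$.

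Let $\rho_j$ be the probability that an uninterrupted walker reaches level $j$. Then $\rho_1=1=u_0$ and $\rho_{j+1}=\rho_ju_j/d_j$. Suppose for now that $x$ is balanced. Induction on $j$ gives

$$\rho_j\le u_{j-1}\le d_j\quad(1\le j\le L),\qquad \rho_{L+1}\le u_L. \tag{4}$$

For the analysis, draw the complete trajectories of all $n+1$ walkers in advance. An attempt executes only some of their races.

*Claim 1:* An attempt fails with probability at most $2\theta$.

*Proof of claim 1:* An attempt fails only if the leader quits, or if the leader's last level is strictly higher than that of every follower. By (4), the first event has probability $\sum_j\rho_j\kappa/d_j\le L\kappa=\theta$. The trajectories are independent and identically distributed, so the second has probability at most $1/(n+1)\le\theta$.

*Claim 2:* The expected loss of an attempt, counted as zero if it fails, is at most $\sum_je_j+\theta\varepsilon u$.

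*Proof of claim 2:* This loss is at most the loss of the uninterrupted leader. By (4), the expectation of the latter is at most

$$\sum_j\rho_j\frac{e_j}{d_j}+\rho_{L+1}\le\sum_je_j+u_L .$$

Also $u_L\le2^{-L}u\le\theta\varepsilon u$.

*Claim 3:* The expected cost of an attempt is at most $12nT(1+u)/\sigma$.

*Proof of claim 3:* A given follower races at level $j$ only if both it and the leader reach that level, which has probability $\rho_j^2$. The leader races there only if it and some follower reach that level, which has probability at most $n\rho_j^2$. These events depend only on races at lower levels. By (4), the expected cost is therefore at most

$$\sum_{j=1}^L2n\rho_j^2\cdot\frac{3b_j}{\sigma d_j}\le\frac{6n}\sigma\sum_{j=1}^Lb_ju_{j-1}\le\frac{12nT}\sigma(1+u).$$

We now combine the claims. On a balanced input, the expected number of attempts is at most $1/(1-2\theta)\le8/7$. All $L$ attempts fail with probability at most $2^{-L}\le\theta\varepsilon$. Each attempt uses fresh coins, so the expected loss is at most

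$$\frac{\sum_je_j+\theta\varepsilon u}{1-2\theta}+\theta\varepsilon,$$

and the expected cost is at most $14nT(1+u)/\sigma$.

On any other input the loss is at most 1. Because $d_j\ge\kappa$, the expected cost is at most

$$L(n+1)\sum_j\frac{3b_j}{\sigma\kappa}\le\frac{12nT}{\sigma}\cdot\frac{L2^L}{\kappa}.$$

By (2), these inputs add at most $\theta\varepsilon$ to the loss and $12nT/\sigma$ to the average cost. Taking expectations over $(x,y)$ completes the proof. ∎

**Theorem 1.** *Let $f$ be any adaptive predictor with loss at most $\varepsilon$ and average cost at most $T$. Let $g$ be $\sigma$-competitive with $f$ with tolerance $\eta_0$. Then the generated policy has*

$$\text{loss}\le(1+\delta)\varepsilon\qquad\text{and}\qquad\text{average cost}=O\!\Big(\frac{T}{\sigma\delta}\Big).$$

*Training makes $O\big((\sigma\delta)^{-2}\log^5(2/(\delta\varepsilon))\big)$ calls to $g$, at budgets $O(T/(\delta\varepsilon))$. The required tolerance $\eta_0$ is inverse polynomial in $1/(\sigma\delta\varepsilon)$.*

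*Proof.* When the price first reaches $\lambda\ge\varepsilon$, inequality (1) gives $U\le4$, and hence $\hat U\le5$. The search over prices therefore stops with $\lambda<2\varepsilon\le2$, after at most $L+1$ runs.

Let $\bar W$ and $\bar U$ be the means of $W$ and $U$ over the choice of pool. We show that

$$\bar W\le(1+3\theta)\varepsilon\qquad\text{and}\qquad\bar U\le6 .$$

If the first run is kept, these follow from (1) with $\lambda=\theta\varepsilon$, and from $\hat U\le5$.

Otherwise the two pools have prices $\lambda$ and $2\lambda$, and $4\le\bar U\le6$. Both $\lambda(2-U)$ and $2\lambda(2-U)$ are at most $\lambda(4-U)$ for $U\ge0$. So by (1), each pool satisfies

$$W\le(1+\theta)\varepsilon+\lambda(4-U).$$

Averaging gives $\bar W\le(1+\theta)\varepsilon$.

The bounds in Lemma 2 are affine in $W$ and $U$, so they hold with $\bar W$ and $\bar U$. Since $\theta\le1/16$, the loss is at most

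$$\Big(\frac{1+9\theta}{1-2\theta}+2\theta\Big)\varepsilon\le(1+16\theta)\varepsilon=(1+\delta)\varepsilon .$$

The average cost is at most $110nT/\sigma$, and $n\le17/\delta$.

Finally, $z=O(L)$, so $N=O(L^3/(\sigma\delta)^2)$. Each run makes $2LN$ calls. The statements about budgets and tolerance follow from $2^L\le2/(\theta\varepsilon)$. ∎

Theorem 1 can also meet an accuracy constraint with no slack. Let $\mathrm{OPT}(\varepsilon)$ be the least average cost of a predictor with loss at most $\varepsilon$, among those with which $g$ competes. Taking $\delta=1$ and target $\varepsilon/2$ gives loss at most $\varepsilon$ at cost $O(\mathrm{OPT}(\varepsilon/2)/\sigma)$.

For constant $\sigma$, this is a constant-factor approximation whenever halving the loss multiplies the optimal cost by at most a constant. In particular, if adaptive predictors obey a power law $\mathrm{OPT}(\varepsilon)=O(\varepsilon^{-k})$, then fixed-budget searches attain the same exponent.

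### 3.4 Lower bounds

Call an algorithm *black-box* if it examines an input only through models returned by the generator. That is, each reward $v(x)$ is a function of the outputs on $x$ of previously returned models, and the final policy runs only returned models. Our algorithm is black-box. We place no limit on training data, training time, or the (finite) number of calls.

Both lower bounds use binary labels, 0/1 loss, and the following construction. An example has a *type* and a label. Given these, the input $x$ contains an i.i.d. sequence of pairs $(\tau_i,f_i)$ for $i\ge0$, each consisting of a cost and a prediction. The costs take finitely many values. The input also contains independent bits $\zeta_i$ with mean $\sigma$. Each index $i$ thus defines an adaptive predictor, and the benchmark $f$ is predictor 0.

On its $i$th call, for $i\ge1$, the generator finds the piece of $f$ at the requested budget $b$ with the largest gain. It returns the model $m_i$ that equals the corresponding piece of predictor $i$ when $\zeta_i=1$, and abstains otherwise. This model costs exactly $b$ on every input.

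A black-box reward on call $i$ depends only on the coordinates with indices $1,\dots,i-1$. By exchangeability, the gain of $m_i$ is exactly $\sigma$ times the largest gain of a piece of $f$. The generator is therefore $\sigma$-competitive with zero tolerance. (On any other reward, it can return the better of the best piece of $f$ and the model that always abstains.)

We first show that the cost in Theorem 1 is optimal up to a constant factor.

**Theorem 2.** *For all $\varepsilon,\delta\in(0,1/4]$ and $\sigma\in(0,1]$, there are a distribution, a predictor $f$ with loss $\varepsilon$ and average cost at most some $T$, and a generator that is $\sigma$-competitive with $f$ with zero tolerance, such that the following holds. Every policy produced by a black-box algorithm that has loss at most $(1+\delta)\varepsilon$ has average cost at least $T/(8\sigma\delta)$.*

*Proof.* Let $q=2\delta$ and $p=2\varepsilon/(1-q)\le1$. The label is uniform. Independently, the type is *hard* with probability $p$ and *easy* otherwise.

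- On easy examples, $(\tau_i,f_i)=(pq,y)$.
- On hard examples, $(\tau_i,f_i)=(1,y)$ with probability $q$. Otherwise $\tau_i=pq$ and $f_i$ is an independent uniform bit.

The loss of $f$ is $p(1-q)/2=\varepsilon$, and its average cost is at most $T=2pq$.

Condition on a hard example. Say that running $m_i$ is *revealing* if its budget is at least 1, $\tau_i=1$, and $\zeta_i=1$. Fix the costs $\tau_i$, the uniform bits, the $\zeta_i$ and the policy's coins. The policy then behaves identically for both labels until its first revealing run. If $R$ is the probability that a revealing run occurs, the policy's error on hard examples is at least $(1-R)/2$. The loss bound forces

$$R\ge1-(1+\delta)(1-q)\ge\delta .$$

The first run of a model with budget at least 1 is revealing with probability $\sigma q$, independently of the past. The expected number of such models run on a hard example is thus at least $R/(\sigma q)\ge1/(2\sigma)$. Each costs at least 1, so the average cost is at least $p/(2\sigma)=T/(8\sigma\delta)$. ∎

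We next show that the output cannot be restricted to a cascade. A *linear cascade* is a finite sequence of stages followed by a default label. Each stage runs one returned model and, as an arbitrary function of that model's output, either predicts a label or continues. This includes the output of Streeter's greedy algorithm, under any accuracy constraint, when each stage is a model returned by the search. We also allow random mixtures of linear cascades.

**Theorem 3.** *For every integer $\beta\ge1$ there is a $c_\beta>0$ with the following property. For all sufficiently small $\varepsilon$, there are a distribution, a predictor $f$ with loss $\varepsilon$ and average cost at most some $T$, and a generator that is 1-competitive with $f$ with zero tolerance, such that every mixture of linear cascades produced by a black-box algorithm that has loss at most $\beta\varepsilon$ has average cost at least*

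$$c_\beta\,\varepsilon^{-1/(6\beta+1)}\,T.$$

On the same instance, Theorem 1 gives loss $2\varepsilon$ at cost $O(T)$.

*Proof.* Let $J=6\beta$ and $K=(2J\varepsilon)^{-1/(J+1)}$, with $\varepsilon$ small enough that $K\ge2$. Type $k\in\{1,\dots,J+1\}$ has probability $K^{-k}$, and type 0 has the remaining probability.

- For type $k\le J$, the label is 0. The pair $(\tau_i,f_i)$ is $(1,0)$ or $(K^k,0)$, with equal probability.
- For type $J+1$, the label is uniform. The pair is $(1,0)$ with probability $1/(2J)$. It is $(K^j,0)$ with probability $1/(2J^2)$ for each $j\in\{1,\dots,J\}$. It is $(K^{J+1},y)$ with the remaining probability $1-1/J$.

Type $J+1$ has probability $2J\varepsilon$, so $f$ has loss $\varepsilon$. Each type contributes at most 1 to the average cost, so we may take $T=J+2$.

Fix a deterministic cascade. Its *prefix* consists of the stages before the first one with budget at least $K^{J+1}$, or of all stages if there is none. The output of a model $m_i$ used in the prefix is a function of $\tau_i$ alone.

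For each such model, let $S_i$ be the set of values of $\tau_i$ on which some prefix stage using $m_i$ would predict. Let $\mu$ be the law of $\tau_i$ on type $J+1$. Call the cascade *careful* if it has a stage after the prefix and $\sum_i\mu(S_i)<1/2$.

*Claim 1:* A cascade that is not careful has loss at least $2\beta\varepsilon$.

*Proof of claim 1:* On type $J+1$, consider the event that the cascade predicts without running any model of budget at least $K^{J+1}$. If there is no stage after the prefix, this event is certain. Otherwise it has probability

$$1-\prod_i(1-\mu(S_i))\ge1-e^{-1/2}>1/3 .$$

The event and the resulting prediction are independent of $y$. The loss is thus at least $2J\varepsilon/6=2\beta\varepsilon$.

*Claim 2:* A careful cascade has average cost at least $2^{-J^2}K$.

*Proof of claim 2:* Since $\sum_i\mu(S_i)<1/2$, no $S_i$ contains $K^{J+1}$. For the same reason, fewer than $J$ of the sets contain 1, and fewer than $J^2$ are nonempty. We can therefore choose $k\in\{1,\dots,J\}$ such that no model with $1\in S_i$ has its budget in $[K^k,K^{k+1})$.

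Consider an example of type $k$, and the stages before the first one with budget at least $K^{k+1}$. These stages all lie in the prefix, and their models are of two kinds.

- A model with budget in $[K^k,K^{k+1})$ does not stop the cascade when $\tau_i=1$, by the choice of $k$.
- A model with budget below $K^k$ has the same output at $\tau_i=K^k$ as at $\tau_i=K^{J+1}$. It therefore does not stop the cascade when $\tau_i=K^k$.

Each model with nonempty $S_i$ thus lets the example pass with probability at least $1/2$, independently of the others. With probability at least $2^{-J^2}$, the example reaches a stage of cost at least $K^{k+1}$. Multiplying by the probability $K^{-k}$ of type $k$ proves the claim.

By claim 1, a mixture with loss at most $\beta\varepsilon$ is careful with probability at least $1/2$. By claim 2, its average cost is at least $2^{-J^2-1}K$, which has the stated form. ∎

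### 3.5 Ordinary learners and architecture search

For classification, the generator does not need a special method for training with abstention.

An *agnostic learner* for a class $\mathcal H$ of binary classifiers takes labeled examples and an accuracy $\eta'$. With high probability it returns a classifier whose error exceeds the best error in $\mathcal H$ by at most $\eta'$. We need this guarantee only for distributions with the same input marginal as $\mathcal D$.

**Corollary 1.** *Let $\mathcal Y$ be finite. Suppose that for each budget $b$ we have an agnostic learner for a class $\mathcal H_b$, whose outputs cost at most $b$ on every input. Let $f$ have loss at most $\varepsilon$ and average cost at most $T$. Suppose that $\mathcal H_b$ contains $x\mapsto\mathbb I[m(x)=k]$ for every piece $m$ of $f$ at budget $b$ and every label $k$.*

*Then $\mathrm{poly}(|\mathcal Y|,1/\delta,\log(1/\varepsilon))$ calls to the learners, with $1/\eta'=\mathrm{poly}(|\mathcal Y|/(\delta\varepsilon))$, yield with high probability a policy with loss at most $(1+\delta)\varepsilon$ and average cost $O(|\mathcal Y|\,T/\delta)$.*

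*Proof.* We implement a generator with $\sigma=1/|\mathcal Y|$. Given $(b,v,w)$ and a label $k$, let $r_k(x,y)=v(x)-w\,\ell(k,y)$, so that $|r_k|\le3$. Relabel each example as 1 with probability $(1+r_k/3)/2$, and as 0 otherwise.

The error of a classifier $h$ on the new labels is a constant minus $\mathbb E[hr_k]/3$. The learner therefore returns $h_k$ with

$$\mathbb E[h_kr_k]\ge\sup_{h\in\mathcal H_b}\mathbb E[hr_k]-3\eta' .$$

Let $m_k$ predict $k$ where $h_k=1$ and abstain elsewhere. Its gain is $\mathbb E[h_kr_k]$.

The gain of a piece $m^*$ is $\sum_k\mathbb E\big[\mathbb I[m^*(x)=k]\,r_k\big]$. So some $m_k$ has gain at least $G_{v,w}(m^*)/|\mathcal Y|-3\eta'$. We estimate each of the $|\mathcal Y|$ gains to within $\eta'$ by sampling, and return the model with the largest estimate. This gives tolerance $5\eta'$. Now set $\eta'=\eta_0/5$, apply Theorem 1, and take a union bound over the calls and estimates. ∎

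The search space must contain the pieces of the benchmark. If $f$ is a cascade or an early-exit network, a piece is a static network: it evaluates the stages that fit within the budget and applies a simple output rule. If $f$ is a policy tree, a piece is a routed model with a hard cap on its cost. If the search needs a constant factor more than $b$ to represent the pieces, the final cost grows by that factor.

The proofs never use that $\tau$ is the actual running time. A fixed multitape Turing machine, run for $t$ steps, can be simulated by a circuit of size $O(t\log t)$ (Pippenger and Fischer, 1979). Take $\tau(x)$ to be this bound at the machine's running time $t(x)$. A gain-maximizing search over circuits of a given size then yields loss $(1+\delta)\varepsilon$ at average circuit cost $O(\mathbb E[t\log t]/\delta)$, where the constant depends on the machine.

## 4 Related work

The closest work is that of Streeter (2018), from whom we take the problem and the idea of building a predictor by repeated calls to a generator of abstaining models. His analysis extends that of min-sum set cover (Feige et al., 2004). For an explicit pool it requires no assumption about a search space, but it uses the restricted benchmark described in §1.

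Correlated Pandora's box problems also generalize min-sum set cover. They admit a tight factor of 4 against fixed orders (Bansal et al., 2025), and a factor logarithmic in the number of scenarios against adaptive policies (Chawla et al., 2023). In those problems the options are listed explicitly, and the value of an option is seen on opening it. In ours the models must be learned, and their loss is not seen at prediction time.

Many methods train cost-aware predictors in stages, including detection cascades (Viola and Jones, 2001) and SpeedBoost (Grubb and Bagnell, 2012). Wang et al. (2015) reduce routing in a fixed graph of sensor subsets to cost-sensitive learning, and prove consistency. They charge for the sensors but not for the routing functions. Bolukbasi et al. (2017) learn routing among pre-trained networks. More recently, Liu et al. (2026) give Bayes-consistent losses for adaptive inference, and Dou et al. (2026) certify the error of a given cascade by dividing an error budget among its tiers. We know of no earlier reduction from average-cost learning to fixed-cost learning whose factors in loss and cost are both independent of $\varepsilon$.

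Algorithm 1 uses standard tools:

- multiplicative weights for linear constraints (Plotkin et al., 1995);
- rescaling by an oracle's approximation factor (Carr and Vempala, 2002);
- mixing the solutions for two prices (Jain and Vazirani, 2001);
- the capped weights of MadaBoost (Domingo and Watanabe, 2000).

The potential $\phi$ and the relabeling in Corollary 1 appear in agnostic boosting (Kalai and Kanade, 2009; see also Feldman, 2010). Our lower bounds follow Freund (1995) in having the oracle return independent random hypotheses.

Algorithm 2 adapts the race of Dughmi et al. (2017). Restarts are a classical way to control the running time of algorithms that never err (Luby et al., 1993). When the output is correlated with the running time, restarts bias it, as Fill (1998) emphasized for perfect sampling. The followers in Algorithm 3 control this bias without estimating the running-time distribution on the given input.

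## 5 Conclusions

We showed that searches over fixed-cost models suffice to compete with any adaptive predictor whose pieces they can match. A relative increase of $\delta$ in loss comes with a factor $\Theta(1/\delta)$ in average cost, regardless of the target loss and of the benchmark's structure. Linear cascades of the search results cannot provide such a guarantee.

We have not optimized the constants or run experiments, and a practical version would need far fewer searches. On the theoretical side, it remains open how much of the factor $1/\delta$ can be saved when the search may train a small number of exits jointly.
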